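# Maximal Union-Closed Observability Conditions for Discrete-Event Systems and their Supremal Sublanguages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative observability strengthens observability so that it is preserved under set union. We ask which other conditions do this, and how weak such a condition can be. We show that every union-closed family of controllable and observable languages obeys a condition of one form: the relative observability test is imposed on a fixed *test set* of strings, and disablement is forbidden on all other strings. For a finite plant and a fixed regular ambient language, we construct a regular test set whose condition is implied by relative observability and admits no further union-closed weakening, blocking behaviors being counted. The corresponding supremal nonblocking sublanguage of a regular specification is computable in single exponential time. We also determine when relative observability is itself maximal in this sense. If only nonblocking behaviors are counted, and one exists, a second construction gives a maximal family with a regular test set. That family need not contain all the relatively observable languages.

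## I. Introduction

A supervisor that sees only some plant events can synthesize exactly the nonempty controllable and observable languages [1], [2]. The union of two such languages may fail to be observable, so a specification usually has no largest solution. The classical remedy is the stronger condition of normality, at the price of never disabling an unobservable event.

Cai, Zhang and Wonham [3] found a cheaper remedy. Their *relative observability* tests lookalike strings in a fixed ambient language. It lies between normality and observability and is preserved under union, so every specification has a supremal relatively observable sublanguage. This raises a question: **what are all the union-closed strengthenings of observability, and is relative observability a weakest one?**

A union-closed family supplies one supremal solution for each specification that contains a member, and that solution grows with the specification. The question therefore asks how far such a monotone synthesis rule can be improved.

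We first show that relative observability and controllability are the only ingredients available. Every union-closed family is contained in one obtained by choosing, for each string $s\sigma$, either to apply the test of [3] or to treat $\sigma$ as uncontrollable after $s$ (Theorem 1).

We then show that, for a finite plant and a fixed regular ambient, an unimprovable choice can be made by a finite automaton.

- If blocking behaviors are counted, a ranking of events yields a maximal union-closed family containing all controllable relatively observable languages (Theorem 2). Relative observability is itself maximal exactly when its supremal language is a maximal solution and a precedence relation among events has no cycles through distinct events (Corollary 2).
- If only nonblocking behaviors are counted, every regular maximal solution is the largest member of a maximal family with a regular test set (Theorem 3).

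We do not settle whether a regular test set can always give nonblocking maximality and contain relative observability at the same time.

Earlier work on relative observability concerns its computation [4], [5] and its extension to other architectures, e.g. [6]. Takai and Ushio [7] gave a different condition, preserved under a union of subautomata. Inan [8] obtained union closure by allowing nondeterministic supervisors, which takes one outside the observable languages. *Individual* maximal solutions are constructed in [9], [10] for closed specifications, in [11] for nonblocking ones, and in [12] subject to a lower bound. Our maximal objects are *families* of solutions, and we know of no earlier classification of these. Algorithm 1 borrows from [10] the idea of enabling events greedily by priority. Algorithm 2 uses the familiar pruning of information states [11], [13].

Section II introduces test sets and proves the classification. Sections III and IV construct the two kinds of maximal family. Section V computes supremal sublanguages, Section VI gives examples, and Section VII concludes.

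## II. Observability on a Test Set

Let $\mathbf G$ be a finite generator with closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. As in [3], marking is part of the supervisor's action. We represent it by a fresh controllable and observable event $\omega$, and put
$$L:=L(\mathbf G)\cup L_m(\mathbf G)\omega,\qquad \widehat K:=\overline K\cup K\omega\quad (K\subseteq L_m(\mathbf G)).$$
The event set, including $\omega$, is $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u=\Sigma_o\,\dot\cup\,\Sigma_{uo}$. Let $P:\Sigma^*\to\Sigma_o^*$ be the natural projection and $L_c:=L\cap\Sigma^*\Sigma_c$. A closed language $N\subseteq L$ is *controllable* if $N\Sigma_u\cap L\subseteq N$. The events *used* by $N$ at an observation $t$ are
$$N(t):=\{\sigma\in\Sigma_c\mid (\exists s)\ Ps=t,\ s\sigma\in N\}.$$

Fix a nonempty, closed, regular and controllable *ambient* $C\subseteq L$. A *behavior* is a nonempty closed controllable $N\subseteq C$ that is observable:
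$$s\in N,\ s\sigma\in L,\ \sigma\in N(Ps)\ \Rightarrow\ s\sigma\in N.\tag{1}$$
Equivalently, $N\subseteq C$ is the closed-loop language of a supervisor that chooses a set of enabled controllable events at each observation. The choice $t\mapsto N(t)$ will do.

A behavior is *nonblocking* if each of its strings is a prefix of one of its strings ending in $\omega$. The nonblocking behaviors are the languages $\widehat K\subseteq C$ with $K$ nonempty, controllable and observable. The case $\sigma=\omega$ of (1) is the usual marking clause.

Let $\mathcal R$ be the family of behaviors that are *relatively observable*:
$$s\in C,\ s\sigma\in L,\ \sigma\in N(Ps)\ \Rightarrow\ s\sigma\in N.\tag{2}$$
This tests only controllable events, as in Algorithm 3 of [3]. Definition 1 of [3] tests all events and implies (2), so our containment results cover both versions. Requiring $C$ to be controllable costs nothing: replacing an ambient by its supremal controllable sublanguage loses no behavior and only weakens (2).

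**Definition 1.** A *test set* is any $A\subseteq L_c$. A nonempty closed controllable $N\subseteq C$ is *observable on $A$* if, for every $s\sigma\in L_c$,

(i) $s\sigma\in A$ and $\sigma\in N(Ps)$ imply $s\sigma\in N$;

(ii) $s\sigma\notin A$ and $s\in N$ imply $s\sigma\in N$.

Write $\mathcal O(A)$ for the family of these languages, and $\mathcal O_{nb}(A)$ for its nonblocking members.

For $A=C\Sigma_c\cap L$, clause (ii) is vacuous and $\mathcal O(A)=\mathcal R$. For $A=L\cap\Sigma^*(\Sigma_c\cap\Sigma_o)$, induction on string length shows that Definition 1 is normality, $N=P^{-1}PN\cap L$.

### A. When a union is observable

Define the *exits* and *omissions* of a behavior $N$ by
$$\operatorname{Ex}(N):=\{s\sigma\in L\mid s\in N,\ s\sigma\notin N\},$$
$$\operatorname{Om}(N):=\{s\sigma\in L\mid s\notin N,\ \sigma\in N(Ps)\}.$$
These are disjoint subsets of $L_c$. We say that $s\sigma$ is *located at* $Ps$. Clauses (i) and (ii) together imply (1), and so
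$$N\in\mathcal O(A)\iff N\text{ is a behavior},\ \operatorname{Ex}(N)\subseteq A,\ \operatorname{Om}(N)\cap A=\emptyset.\tag{3}$$
Two behaviors *conflict* if an exit of one is an omission of the other.

**Lemma 1.** The union of two behaviors is observable if and only if they do not conflict.

*Proof.* The union $N\cup N'$ uses $N(t)\cup N'(t)$ at $t$. Suppose $s\sigma$ violates (1) for the union, say with $s\in N$. Then $s\sigma\in\operatorname{Ex}(N)$, and observability of $N$ gives $\sigma\notin N(Ps)$. Hence $\sigma\in N'(Ps)$, and observability of $N'$ gives $s\notin N'$. Thus $s\sigma\in\operatorname{Om}(N')$. Conversely, every string of $\operatorname{Ex}(N)\cap\operatorname{Om}(N')$ violates (1) for the union. □

### B. Every union-closed family has a test set

**Theorem 1.** The families $\mathcal O(A)$ and $\mathcal O_{nb}(A)$ are closed under arbitrary nonempty unions. For any family $\mathcal F$ of behaviors, the following are equivalent:

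(a) no two members of $\mathcal F$ conflict;

(b) $\mathcal F\subseteq\mathcal O(A)$ for some test set $A$;

(c) every nonempty subfamily of $\mathcal F$ has an observable union.

In (b) one may take $A=\bigcup_{N\in\mathcal F}\operatorname{Ex}(N)$.

*Proof.* If a union satisfies the premise of (i) or (ii), then so does one of its members, and that member contains $s\sigma$. Closedness, controllability and nonblocking are also preserved under union. This proves the first statement and (b)⇒(c). Lemma 1 gives (c)⇒(a). Under (a), the indicated $A$ contains every exit and no omission of each member, so (3) gives (b). □

Call a family of behaviors a *class* if it is closed under nonempty unions. A class is *maximal* if no class properly contains it. A *maximal nonblocking class* is one that is maximal among classes of nonblocking behaviors.

**Corollary 1.** The maximal classes are exactly the maximal conflict-free families of behaviors, and each equals some $\mathcal O(A)$. Every class is contained in a maximal one. The same holds for nonblocking behaviors, with $\mathcal O_{nb}(A)$ in place of $\mathcal O(A)$.

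*Proof.* By Theorem 1, classes are conflict-free and every conflict-free family lies in a class of the stated form. Zorn's lemma applies to conflict-free families. □

Corollary 1 gives no finite description of $A$. The next two sections supply regular test sets.

## III. A Maximal Class Containing Relative Observability

### A. Setting

An *entry string* is a string that is empty or ends in an observable event. Every string factors uniquely as $rw$, with $r$ an entry string and $w\in\Sigma_{uo}^*$. We call $w$ its *tail*.

Consider any generator with transition function $\delta$, a set $X$ of its states, and $\gamma\subseteq\Sigma_c$. A *segment from $X$* is a pair $(q,w)$ such that $q\in X$, $\delta(q,w)$ is defined, and all events of $w$ except possibly the last are unobservable. A word or segment is *$\gamma$-enabled* if all its controllable events lie in $\gamma$.

Let $\operatorname{Use}(X,\gamma)$ be the set of controllable events occurring in $\gamma$-enabled segments from $X$. For $\alpha\in\Sigma_o$ put
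$$\operatorname{Post}(X,\gamma,\alpha):=\{\delta(q,w\alpha)\mid (q,w\alpha)\text{ is a $\gamma$-enabled segment from }X\}.$$
If the entry strings of a closed loop at $t$ reach $X$, and the supervisor chooses $\gamma$, then the closed loop uses $\operatorname{Use}(X,\gamma)$ at $t$. Its entry strings at $t\alpha$ reach $\operatorname{Post}(X,\gamma,\alpha)$.

In this section $(Q,\Sigma,\delta,q_0)$ is a reachable $n$-state generator of $L$, with a subset $Q_C$ such that $C=\{s\in L\mid\delta(q_0,s)\in Q_C\}$. A product construction provides one. For $X\subseteq Q_C$ we use three notions.

- The set $\gamma$ is *safe* if every $\gamma$-enabled segment from $X$ ends in $Q_C$. The empty set is safe because $C$ is controllable.
- An event $\sigma\in\Sigma_c$ is *available under $\gamma$* if there is a segment $(q,w\sigma)$ from $X$ with $w$ $\gamma$-enabled.
- An event $\sigma'\in\Sigma_c$ *precedes* $\sigma\in\Sigma_c$ if $\sigma'$ occurs in $w$ for some segment $(q,w\sigma)$ from $X$ with $\delta(q,w)\in Q_C$. The reflexive and transitive closure of this relation is $\preceq_X$.

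### B. Algorithm

*Algorithm 1:* Input $X\subseteq Q_C$.

1. Start with an empty list and with all controllable events unexamined. Throughout, $\gamma$ is the set of listed events.
2. If no unexamined event is available under $\gamma$, output the list.
3. Otherwise choose an available unexamined event $\sigma$ such that no available unexamined event is strictly below it in $\preceq_X$. Break ties by a fixed order.
4. Mark $\sigma$ as examined. Append it to the list if $\gamma\cup\{\sigma\}$ is safe, and *reject* it otherwise. Return to Step 2.

Set $X_\epsilon=\{q_0\}$. Let $\gamma_t$ be the set listed on input $X_t$, and set $X_{t\alpha}=\operatorname{Post}(X_t,\gamma_t,\alpha)$. Let $M^*$ be the closed loop of the supervisor $t\mapsto\gamma_t$. By safety $M^*$ is a behavior, and by availability $M^*(t)=\gamma_t$.

Let $\rho_t(\sigma)$ be the position of $\sigma$ in the list at $t$, or $|\gamma_t|+1$ if $\sigma$ is unlisted. Define
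$$A^*:=\{s\sigma\in L_c\mid s\in M^*,\ \rho_{Ps}(\sigma')<\rho_{Ps}(\sigma)\text{ for all controllable $\sigma'$ in the tail of }s\}.$$
Thus an event is tested only if it comes later in the list than every controllable event executed since the last observation.

**Theorem 2.** The test set $A^*$ is regular, and $\mathcal O(A^*)$ is a maximal class containing $\mathcal R$. Its largest member $M^*$ is a maximal behavior.

The following lemma explains the choice made in Step 3.

**Lemma 2.** Let $N\in\mathcal R$, $t\in PM^*$ and $\Gamma=N(t)$. In the run of Algorithm 1 on $X_t$:

(a) $\Gamma$ is downward closed under $\preceq_{X_t}$;

(b) no event of $\Gamma$ is rejected;

(c) if $\beta\notin\Gamma$ is examined, and $(q,w\beta)$ is a segment from $X_t$ with $\delta(q,w)\in Q_C$, then every event of $\Gamma$ occurring in $w$ was listed before $\beta$ was examined.

*Proof.* Let $\sigma\in\Gamma$, and let $(q,w\sigma)$ be a segment from $X_t$ with $\delta(q,w)\in Q_C$. Take an entry string $r\in M^*$ at $t$ that reaches $q$. By (2), $rw\sigma\in N$. Hence
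$$w\text{ is $\Gamma$-enabled and }\delta(q,w\sigma)\in Q_C.\tag{4}$$
This proves (a).

We next prove (c) under the assumption that no event of $\Gamma$ has been rejected when $\beta$ is chosen. Suppose some $\sigma\in\Gamma$ in $w$ is unlisted at that time, and let $\sigma'$ be the first unlisted controllable event in $w$. Then $\sigma'$ is available and $\sigma'\preceq\sigma$, so $\sigma'\in\Gamma$. Being neither listed nor rejected, $\sigma'$ is unexamined. Moreover $\sigma'\preceq\beta$, while $\beta\not\preceq\sigma'$ by (a). This contradicts the choice of $\beta$.

For (b), let $\sigma$ be the first event of $\Gamma$ to be rejected, and let $\gamma$ be the set listed at that time. Some $(\gamma\cup\{\sigma\})$-enabled segment $(q,w\beta)$ has $\delta(q,w)\in Q_C$ and $\delta(q,w\beta)\notin Q_C$. The event $\beta$ is controllable because $C$ is controllable, and $\beta\notin\Gamma$ by (4). So $\beta\in\gamma$. Since $\gamma$ is safe, $\sigma$ occurs in $w$. By the preceding paragraph $\sigma$ was listed before $\beta$, a contradiction. Thus (b) holds, and with it (c). □

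*Proof of Theorem 2.* An automaton for $A^*$ need only record the current set $X_t$, the current state of $Q$, and the largest rank in the tail. So $A^*$ is regular. We proceed in four steps.

*Step 1: $M^*$ is a maximal behavior.* Suppose a behavior $N$ properly contains $M^*$. Take a shortest $s\sigma\in N-M^*$ and let $t=Ps$. Then $\sigma$ is controllable, unlisted, and available under $\gamma_t$. So it was rejected, and $\gamma_t\cup\{\sigma\}$ is unsafe. But $N$ contains all entry strings of $M^*$ at $t$ and uses all events of $\gamma_t\cup\{\sigma\}$ there. Hence $N\not\subseteq C$, a contradiction.

*Step 2: some members of $\mathcal O(A^*)$.* Each exit of $M^*$ ends in an unlisted event and so lies in $A^*$. Each omission $s\sigma$ has $s\notin M^*$ and so lies outside $A^*$. By (3), $M^*\in\mathcal O(A^*)$.

For $t\in PM^*$ and $0\le j\le|\gamma_t|$, let $M_{t,j}$ be the closed loop of the supervisor that chooses $\gamma_u$ at each proper prefix $u$ of $t$, the first $j$ listed events at $t$, and $\emptyset$ elsewhere. At $t$ it uses exactly those $j$ events, since each was available when listed. We check (3) for $M_{t,j}$.

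- At proper prefixes of $t$, its exits and omissions are those of $M^*$.
- At $t$, an exit $s\sigma$ has $\rho_t(\sigma)>j$ and all tail ranks at most $j$, so it lies in $A^*$. An omission has $\rho_t(\sigma)\le j$, and either $s\notin M^*$ or some tail rank exceeds $j$. So it lies outside $A^*$.
- Elsewhere there are no omissions. Tails contain no controllable event, so all exits lie in $A^*$.

Hence $M_{t,j}\in\mathcal O(A^*)$.

*Step 3: maximality.* Let $N$ be a behavior that conflicts with no member of $\mathcal O(A^*)$. Then $N\cup M^*$ is a behavior, so $N\subseteq M^*$ by Step 1.

Every $s\sigma\in A^*$ is an exit of $M_{t,j}$, where $t=Ps$ and $j=\rho_t(\sigma)-1$. Therefore $\operatorname{Om}(N)\cap A^*=\emptyset$.

Suppose $s\sigma\in\operatorname{Ex}(N)-A^*$, and put $t=Ps$ and $j=\rho_t(\sigma)$. The tail of $s$ contains a listed event $\sigma'$ of rank at least $j$. Since $\sigma'\in N(t)$ and $\sigma\notin N(t)$, that rank exceeds $j$. So $s\sigma$ is an omission of $M_{t,j}$, a contradiction.

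By (3), $N\in\mathcal O(A^*)$. The class is maximal by Corollary 1, and $M^*$ is its largest member.

*Step 4: $\mathcal R\subseteq\mathcal O(A^*)$.* Let $N\in\mathcal R$. A shortest $s\sigma\in N-M^*$ would end in a rejected event of $N(Ps)$, contrary to Lemma 2(b). So $N\subseteq M^*$.

Clause (i) follows from (2), because $A^*\subseteq C\Sigma_c$. For (ii), let $s\sigma\in\operatorname{Ex}(N)$. If $\sigma$ is unlisted, then $s\sigma\in A^*$. If $\sigma$ is listed, note that $\sigma\notin N(Ps)$ while every controllable event in the tail of $s$ lies in $N(Ps)$. By Lemma 2(c) all these events were listed before $\sigma$, so again $s\sigma\in A^*$. □

### C. When relative observability is maximal

**Corollary 2.** The class $\mathcal R$ is maximal if and only if both of the following hold:

(a) its largest member is a maximal behavior, or equivalently $M^*\in\mathcal R$;

(b) for each $t\in PM^*$, no two distinct listed events satisfy $\sigma\preceq_{X_t}\sigma'\preceq_{X_t}\sigma$.

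*Proof.* The two forms of (a) agree because all members of $\mathcal R$ lie in $M^*$. If $\mathcal R$ is maximal, it equals $\mathcal O(A^*)$ and so contains $M^*$ and every $M_{t,j}$. By Lemma 2(a), every initial part of every list is then downward closed. This gives (b).

Conversely, assume (a) and (b), and let $N\in\mathcal O(A^*)$. To verify (2), let $s\in C$, $s\sigma\in L$ and $\sigma\in N(Ps)$. By (a), $s\sigma\in M^*$. Write $s=rw$ with tail $w$, and let $w_0$ be the longest prefix of $w$ not containing $\sigma$.

Suppose $w_0$ contained a controllable event that was unlisted when $\sigma$ was chosen. The first such event was then available, and it was unexamined because it is eventually listed. By (b) it is strictly below $\sigma$, which Step 3 of the algorithm excludes. So $rw_0\sigma\in A^*$, and hence $rw_0\sigma\in N$.

By (b), the rest of $w\sigma$ contains no controllable event other than $\sigma$. Therefore $s\sigma\in N$. Thus $\mathcal R=\mathcal O(A^*)$. □

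## IV. Maximal Nonblocking Classes

The languages $M_{t,j}$ that certify maximality in Theorem 2 may block. If blocking behaviors are disregarded, a different construction is needed.

**Theorem 3.** Let $M$ be a regular nonblocking behavior that is contained in no other nonblocking behavior. One can compute a regular test set $A$ such that $\mathcal O_{nb}(A)$ is a maximal nonblocking class with largest member $M$.

Yin and Lafortune [11] prove that if a finite plant with a regular legal language has a safe nonblocking supervisor under partial observation, then a finite-state maximally permissive one can be synthesized. Applied to $L$, with marked language $L_m(\mathbf G)\omega$ and legal language $C$, this provides such an $M$ whenever a nonblocking behavior exists.

We build the class outward along the observation tree, and then show that finite memory suffices. In this section, supervisors act on $M$, and segments refer to a reachable generator of $M$. Closed loops obtained in this way are behaviors, since $M$ is one. If two behaviors contained in $M$ conflict at $s\sigma$, then $s\in M$ and $\sigma\in M(Ps)$, so $s\sigma\in M$.

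### A. Saturation along the observation tree

For a nonblocking behavior $N\subseteq M$ and $t\in\Sigma_o^*$, let $N^t$ be the closed loop that chooses $N(u)$ at every prefix $u$ of $t$, including $t$, and $\Sigma_c$ elsewhere. Then $N\subseteq N^t$.

The behavior $N^t$ is nonblocking. Indeed, a string of $N^t$ whose projection is a prefix of $t$ lies in $N$. Any other string of $N^t$ keeps all its continuations in $M$.

The definition also gives the following facts.

- $N$ and $N^t$ have the same exits and omissions located at prefixes of $t$.
- $N^t$ has no exit in $M$ located elsewhere.
- $(N^t)^u=N^v$, where $v$ is the longest common prefix of $t$ and $u$.

Let $\mathcal B_t$ be the finite family of nonblocking behaviors $N\subseteq M$ with $N=N^t$. Conflicts between its members are located at prefixes of $t$. Consequently,
$$\text{if $N$ does not conflict with $H\in\mathcal B_t$, then neither does $N^t$.}\tag{5}$$

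Set $\mathcal H_\epsilon=\{M\}$. Recursively, extend $\mathcal H_t$ to a maximal conflict-free subfamily $\mathcal F_t$ of $\mathcal B_t$, and set $\mathcal H_{t\alpha}=\mathcal F_t$. Let
$$A:=\{s\sigma\mid s\sigma\in\operatorname{Ex}(H)\text{ for some }H\in\mathcal F_{Ps}\}.\tag{6}$$

**Lemma 3.** For any choice of these extensions, $\mathcal O_{nb}(A)$ is a maximal nonblocking class with largest member $M$.

*Proof.* Let $\mathcal F$ consist of the nonblocking behaviors $N\subseteq M$ with $N^t\in\mathcal F_t$ for all $t$. A conflict between $N,N'\in\mathcal F$ located at $t$ would be a conflict between $N^t$ and $N'^t$. So $\mathcal F$ is conflict-free.

Next, $\mathcal F_t\subseteq\mathcal F$. To see this, take $H\in\mathcal F_t$ and any $u$, and let $v$ be the longest common prefix of $t$ and $u$. Since $\mathcal F_v\subseteq\mathcal F_t$, the behavior $H$ conflicts with no member of $\mathcal F_v$. By (5) and maximality of $\mathcal F_v$, we have $H^u=H^v\in\mathcal F_v\subseteq\mathcal F_u$.

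Now suppose a nonblocking behavior $N$ conflicts with no member of $\mathcal F$. Then $N\cup M$ is a nonblocking behavior, so $N\subseteq M$. By (5) and maximality of each $\mathcal F_t$, we get $N\in\mathcal F$. Hence $\mathcal F$ is a maximal nonblocking class with largest member $M$.

Finally, $A=\bigcup_{N\in\mathcal F}\operatorname{Ex}(N)$. Theorem 1 and maximality give $\mathcal F=\mathcal O_{nb}(A)$. □

### B. Finite types

The families $\mathcal H_t$ may grow without bound, so we summarize their members. The *type* of $H\in\mathcal H_t$ at $t$ is $\tau(H)=(X(H),\Pi(H))$. Here $X(H)$ is the set of states reached by the entry strings of $H$ at $t$. The relation $\Pi(H)$ consists of the pairs $(q,q')$ such that, for some entry string $r\in H$ at $t$ and some $H'\in\mathcal H_t$,
$$r\text{ reaches }q,\qquad r\notin H',\qquad q'\in X(H').$$

For $\gamma\subseteq\Sigma_c$, let $H[\gamma]$ be the closed loop that chooses $H(u)$ at proper prefixes $u$ of $t$, $\gamma$ at $t$, and $\Sigma_c$ elsewhere. In particular $H[\Sigma_c]=H$.

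Call a pair $((X,\Pi),\gamma)$ *eligible* if it satisfies two conditions.

(E1) Every state reached from $X$ by a $\gamma$-enabled unobservable word either has no outgoing transition or starts a $\gamma$-enabled segment ending in an observable event.

(E2) There are no $(q,q')\in\Pi$ and segment $(q,w\sigma)$ with $w$ $\gamma$-enabled and $\sigma\in\operatorname{Use}(\{q'\},\Sigma_c)-\gamma$.

Two pairs $((X,\Pi),\gamma)$ and $((X',\Pi'),\gamma')$ *clash* if, possibly after exchanging them, some segment $(q,w\sigma)$ from $X$ satisfies
$$w\text{ is $\gamma$-enabled but not $\gamma'$-enabled},\qquad \sigma\in\operatorname{Use}(X',\gamma')-\gamma.\tag{7}$$

**Lemma 4.** Let $H,H'\in\mathcal H_t$.

(a) $H[\gamma]$ is nonblocking and conflicts with no member of $\mathcal H_t$ if and only if $(\tau(H),\gamma)$ is eligible.

(b) If $(\tau(H),\gamma)$ and $(\tau(H'),\gamma')$ are eligible, then $H[\gamma]$ and $H'[\gamma']$ conflict if and only if these pairs clash.

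*Proof.* (a) The strings of $M$ with no continuation are those ending in $\omega$. Hence (E1) is necessary for nonblocking. To see that it is sufficient, consider a string of $H[\gamma]$.

- If its projection is not a prefix of $t$, it keeps all its continuations in $M$.
- If its projection is $t$, then by (E1) it ends in $\omega$ or extends to a string of the first kind.
- If its projection is a proper prefix of $t$, follow a continuation to $\omega$ in $H$. This either remains in $H[\gamma]$ or reaches an entry string at $t$.

As $\mathcal H_t$ is conflict-free, a conflict between $H[\gamma]$ and some $H''\in\mathcal H_t$ must be located at $t$. There $H''$ has no exit in $M$. So the conflict is an exit $rw\sigma$ of $H[\gamma]$, with $r\in H$ an entry string, $w$ $\gamma$-enabled and $\sigma\in\Sigma_c-\gamma$. This string is an omission of $H''$ exactly when $r\notin H''$ and $\sigma\in\operatorname{Use}(X(H''),\Sigma_c)$. That is precisely what (E2) excludes.

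(b) Again a conflict is located at $t$. Say $rw\sigma$ is an exit of $H[\gamma]$ and an omission of $H'[\gamma']$. If $r\notin H'$, it is also an omission of $H'$, contrary to (a). So $r\in H'$ and $w$ is not $\gamma'$-enabled, which gives (7). Conversely, given (7), any entry string $r\in H$ at $t$ reaching $q$ yields a conflict at $rw\sigma$. □

*Proof of Theorem 3.* For each set $T$ of types, fix a maximal clash-free set $S(T)$ of eligible pairs whose types lie in $T$. Let $T_t$ be the set of types of members of $\mathcal H_t$, and choose
$$\mathcal F_t:=\{H[\gamma]\mid H\in\mathcal H_t,\ (\tau(H),\gamma)\in S(T_t)\}.$$

We first check that this is a permitted choice. By Lemma 4 it is a conflict-free subfamily of $\mathcal B_t$. The same lemma shows that each $(\tau(H),\Sigma_c)$ is eligible and clashes with no eligible pair over $T_t$. So $\mathcal H_t\subseteq\mathcal F_t$.

Suppose $N\in\mathcal B_t$ conflicts with no member of $\mathcal F_t$. Put $H=M$ if $t=\epsilon$, and $H=N^{t'}$ if $t=t'\alpha$. In the latter case, (5) and maximality of $\mathcal F_{t'}$ give $H\in\mathcal H_t$. In both cases $N=H[N(t)]$. Lemma 4 and maximality of $S(T_t)$ now give $N\in\mathcal F_t$. Thus Lemma 3 applies.

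It remains to prove that $A$ is regular. Let $H$ have type $(X,\Pi)$ at $t$, with $((X,\Pi),\gamma)\in S(T_t)$. We compute the type $(X^+,\Pi^+)$ of $H[\gamma]$ at $t\alpha$. Clearly $X^+=\operatorname{Post}(X,\gamma,\alpha)$.

A member $H'[\gamma']$ of $\mathcal F_t$ lacks an entry string $rw\alpha$ exactly when $r\notin H'$ or $w\alpha$ is not $\gamma'$-enabled. In the first case $H'[\Sigma_c]\in\mathcal F_t$ also lacks it, and contains $H'[\gamma']$. Therefore $\Pi^+$ consists of the pairs $(\delta(q,w\alpha),p)$ such that $(q,w\alpha)$ is a $\gamma$-enabled segment from $X$ and at least one of the following holds:

- $p\in\operatorname{Post}(\{q'\},\Sigma_c,\alpha)$ for some $(q,q')\in\Pi$;
- $p\in\operatorname{Post}(X',\gamma',\alpha)$ for some $((X',\Pi'),\gamma')\in S(T_t)$ such that $w\alpha$ is not $\gamma'$-enabled.

So the new type is a computable function of $(T_t,\tau(H),\gamma,\alpha)$, and $T_{t\alpha}$ is a computable function of $(T_t,\alpha)$. Initially the only type is $(\{q_0\},\emptyset)$, where $q_0$ is the initial state of the generator of $M$.

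A finite nondeterministic automaton can now recognize (6). It tracks the generators of $L$ and $M$ together with a triple $(T,\tau,\gamma)$. After each observable event it updates $T$ and $\tau$. Initially, and after each update, it guesses $\gamma$ with $(\tau,\gamma)\in S(T)$. By induction, its guesses along $t$ describe exactly the members of $\mathcal F_t$. It accepts $s\sigma\in L$ if $s$ lies in the guessed closed loop and $s\sigma$ does not. □

This automaton has size at most doubly exponential in the size of the generators.

## V. Computation of the Supremal Sublanguage

Let $A$ be a regular test set and $K\subseteq L_m(\mathbf G)$ a regular specification. Take a generator of $L$ whose state after $s$ determines whether $s\in\widehat K\cap C$, whether $s$ ends in $\omega$, and which $s\sigma$ lie in $A$. Accordingly we speak of *legal* states, *final* states and *tested* transitions.

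The *configuration* of a closed loop $N$ at $t\in PN$ is $(X,Z,N(t))$. The set $X$ consists of the states reached by entry strings at $t$ in $N$, and $Z$ of those reached by entry strings at $t$ in $L-N$. A triple $(X,Z,\gamma)$ is *admissible* if it satisfies three conditions.

(C1) $\operatorname{Use}(X,\gamma)=\gamma$, and all $\gamma$-enabled segments from $X$ end in legal states.

(C2) If $(q,w\sigma)$ is a segment from $X$, with $w$ $\gamma$-enabled and $\sigma\in\Sigma_c-\gamma$, then its last transition is tested.

(C3) If $(q,w\sigma)$ is a segment from $X\cup Z$, with $\sigma\in\gamma$ and last transition tested, then $q\notin Z$ and $w$ is $\gamma$-enabled.

By (3), a closed loop belongs to $\mathcal O(A)$ and lies in $\widehat K$ if and only if all its configurations are admissible.

The *$\alpha$-successor* of $(X,Z,\gamma)$ is the pair $(X^+,Z^+)$, defined when $X^+=\operatorname{Post}(X,\gamma,\alpha)$ is nonempty. The set $Z^+$ consists of the end states of the segments $(q,w\alpha)$ that either start in $Z$, or start in $X$ and are not $\gamma$-enabled.

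*Algorithm 2:* Input the above generator, with initial state $q_0$.

1. Let $W$ be the set of admissible triples reachable from the pair $(\{q_0\},\emptyset)$.
2. Form a graph with vertices $(c,p)$, where $c=(X,Z,\gamma)\in W$ and $p$ is reached from $X$ by a $\gamma$-enabled unobservable word. Edges follow the $\gamma$-enabled transitions from $p$. An unobservable event leaves $c$ unchanged. An observable event $\alpha$ leads to any triple of $W$ on the $\alpha$-successor of $c$.
3. Delete $c$ if one of its successors carries no triple of $W$, or if some vertex $(c,p)$ has no path to a vertex with final state. Repeat Steps 2 and 3 until nothing changes.
4. If the initial pair carries no triple, report failure. Otherwise output the supervisor that tracks $(X,Z)$ and enables the union of all $\gamma$ with $(X,Z,\gamma)\in W$.

**Theorem 4.** For regular $A$ and $K$, Algorithm 2 reports failure exactly when no member of $\mathcal O_{nb}(A)$ lies in $\widehat K$. Otherwise its supervisor generates the largest such member.

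For $A=A^*$, the result contains every nonblocking member of $\mathcal R$ lying in $\widehat K$. The total time is then $2^{O(nm+|\Sigma|)}$, where $n$ is as in Section III and $m$ is the state size of a generator of $K$.

*Proof.* Let $\mathcal N$ be the family of closed loops whose configurations all lie in the final $W$. Consider a finite sequence of triples of $W$ that starts on the initial pair and follows successors. It extends to a member of $\mathcal N$, because every successor of a triple of $W$ carries a triple of $W$. Call this the *extension property*. In particular, the algorithm fails exactly when $\mathcal N$ is empty.

Every $N\in\mathcal O_{nb}(A)$ with $N\subseteq\widehat K$ belongs to $\mathcal N$. Its own configurations supply the successors and paths required in Step 3, so none of them is ever deleted.

Suppose $\mathcal N\ne\emptyset$ and put $N^*=\bigcup\mathcal N$. By Theorem 1, $N^*\in\mathcal O(A)$, and $N^*\subseteq\widehat K$. Given $s\in N\in\mathcal N$, take the configurations of $N$ along $Ps$, and append those met on a path from the vertex of $s$ to a final state. The extension property gives a member of $\mathcal N$ containing a continuation of $s$ to $\omega$. So $N^*$ is nonblocking. It is therefore the required largest member, and it belongs to $\mathcal N$.

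Let $N^*$ have configuration $(X,Z,\gamma^*)$ at $t$, and let $(X,Z,\gamma)\in W$. Replace the last configuration of $N^*$ along $t$ by this triple. The extension property gives a member of $\mathcal N$ that uses $\gamma$ at $t$, so $\gamma\subseteq\gamma^*$. Hence Step 4 selects $\gamma^*$, and the supervisor generates $N^*$.

For $A^*$, the containment follows from Theorem 2. A suitable generator records $X_t$, a state of $Q$, the largest tail rank or a flag for having left $M^*$, and a state of a complete automaton for $K\omega$. A further bit records whether $\omega$ has occurred. Entry strings with the same projection share $X_t$ and have empty tail. So there are at most $2^n4^{O(nm)}2^{|\Sigma|}$ reachable triples. All checks in both algorithms are graph searches, which gives the time bound. □

## VI. Examples

In the examples below, all events are controllable, $a,b$ are unobservable, and $x,y,z$ are observable. The ambient is $C=L$ unless stated otherwise.

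### A. Two machines started without sensors

Let
$$L_m(\mathbf G)=(ax+by+abz+baz)^*,\qquad L(\mathbf G)=\overline{L_m(\mathbf G)}.$$
Events $a$ and $b$ start two machines. Events $x,y,z$ report completion by the first, the second, or both. The specification $K=(ax+by)^*$ forbids running both at once.

By (2), using $a$ forces $ba$, and using $b$ forces $ab$. So the supremal relatively observable sublanguage of $K$ is $\{\epsilon\}$. This remains true for the smaller ambient $\widehat K$.

Here $a\preceq b\preceq a$, so $\mathcal R$ is not maximal. Algorithm 1 may produce the list $\omega,a,b,x,y,z$. Then $A^*$ is $L_c$ with only the strings ending in $ba$ removed. Using $b$ still forces $ab$, but $a$ can be used alone, and the supremal sublanguage of $K$ becomes $(ax)^*$.

Listing $b$ before $a$ gives $(by)^*$ instead. These two solutions conflict, so the maximal class containing $\mathcal R$ is not unique.

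The same kind of cycle occurs in the Guideway of [3]. After the string $11.21$, the unobservable controllable events $13$ and $23$ can occur in either order. By Corollary 2, relative observability with the whole plant as ambient is not maximal there.

### B. The two kinds of maximality differ

Let $L_m(\mathbf G)=(a+b)x$, with $\mathbf G$ nonblocking. The three nonblocking behaviors correspond to $ax$, $bx$ and $(a+b)x$. Together they form the class $\mathcal O_{nb}(\{a,b\})$. The blocking behavior $\{\epsilon,a,b\}\in\mathcal R$ conflicts with the first two. Hence $\mathcal O_{nb}(A^*)=\{L\}$, which is not a maximal nonblocking class.

Now let $L_m(\mathbf G)=(a+b)x(y+z)$ and $M=L$. The construction of Section IV admits $ax(y+z)$ already at the empty observation. The omission $bxz$ of this behavior is an exit of the relatively observable behavior given by $(a+b)xy$. So the class of Theorem 3 need not contain all nonblocking members of $\mathcal R$.

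## VII. Conclusions

Every union-closed family of controllable and observable languages is contained in one defined by a test set, and the maximal families are exactly described in this way. For a finite plant and a fixed regular ambient, relative observability extends to a maximal class with a regular test set. The supremal nonblocking sublanguages of that class are computable in single exponential time. Maximal nonblocking classes with regular test sets also exist, one through each regular maximal nonblocking behavior.

By Corollary 1, the nonblocking relatively observable behaviors lie in some maximal nonblocking class $\mathcal O_{nb}(A)$. Whether this $A$ can always be chosen regular remains open.
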